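# Spurious and Genuine Mechanisms in Multi-Level Cause-Effect Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-interacting macro-variables have been proposed as a sign of independent physical mechanisms. We ask how accurately non-interaction must hold before it tells us anything. For a generic system with $m$ cause states and $n\gg m$ effect states, where $m$ is large, there is a sharp threshold at tolerance $2^{-(2/3+o(1))n/m}$. Below it, no two binary features of the cause pass as non-interacting causes. Above it, every two do. This follows from an entropy formula for the accuracy with which a macro-level theory can be fitted by coarsening the effect, valid for $m$ up to $n/\log^6 n$. We then show that descriptions which also lose almost no causal information determine the macro-causes up to regrouping. For systems with distinguishable but overlapping effect distributions, this holds at a tolerance independent of $m$ and $n$.

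## 1 INTRODUCTION

Scientists often explain a complicated response by splitting it into parts, each driven by its own feature of the stimulus. Chalupka, Perona and Eberhardt (2016) made this precise. They define *subsidiary* causes and effects as coarsenings on which interventions remain unambiguous. Two subsidiary pairs are *non-interacting* when their joint response table is a product. Since almost no system has subsidiary variables, they regard non-interaction as strong evidence of independent mechanisms. Their Algorithm 2 finds the candidates by searching all coarsenings of the effect.

A response table is only known approximately, so any such search must allow a tolerance. We ask what a successful search then shows, and prove three results.

1. We determine, to first order in the exponent, how closely a coarsening of a generic system can match a prescribed macro-level table. The answer is a max-min entropy (Theorem 4).
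2. We locate the tolerance at which non-interacting variables appear. At that same exponent, every choice of binary macro-causes becomes acceptable (Theorem 6).
3. We give a dimension-free uniqueness theorem for descriptions that are both non-interacting and nearly lossless (Theorem 8).

### 1.1 A Motivating Example: A False Theory of Visual Neurons

In the running example of Chalupka et al., a horizontal bar triggers a neural pulse with probability $0.8$. Independently, a vertical bar triggers a rhythm with probability $0.8$. Neither response occurs without its bar. Suppose that each of the four response types consists of $n/4$ distinct recordings, and that their probabilities are slightly and randomly perturbed.

A rival scientist claims that the two causes are "a horizontal bar is present" and "exactly one bar is present". She will be able to exhibit two binary properties of the recording that support her claim. Each responds to one of her causes, with a change in probability of $1/4$, and ignores the other cause. The two properties are independent under every intervention. All of this holds up to an error $e^{-\Omega(n)}$, whereas the actual pulse and rhythm fail the same test at tolerance $n^{-10}$. We verify these claims in Sec. 3.2, and in Sec. 4 we give a criterion that rejects her theory.

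## 2 MACRO-LEVEL THEORIES AND THEIR FIT

We represent a system by its $m\times n$ table $P_{ce}=P(E=e\mid \mathrm{do}(C=c))$, where $C$ and $E$ are its fundamental cause and effect. We write $\|\cdot\|$ for the largest absolute entry and $|\cdot|$ for the Euclidean norm. Logarithms are natural.

### 2.1 Generic Systems

**Definition 1 (Generic System).** Let $b\ge1$, and let $B$ be any $m\times n$ matrix with entries in $[0,b]$. Let $\Xi$ have independent exponential entries of mean one. The *generic system with base $B$* is
$$X=B+\Xi,\qquad S_c=\sum_e X_{ce},\qquad P_{ce}=X_{ce}/S_c .$$

For $B=0$ this is normalized Lebesgue measure on the set of all tables. If $B$ has large entries, it is a small random perturbation of the table obtained by normalizing $B$. That table may contain real mechanisms.

In Sections 2 and 3 we let $n\to\infty$. The quantities $m,b,B$ may vary with $n$, subject to
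$$mb^2\le n/\log^6 n. \tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one.

### 2.2 The Entropy Law

**Definition 2 (Kernel, Coarsening, Misfit).** A *kernel* is an $n\times k$ stochastic matrix $K$, that is, a randomized assignment of $k$ labels to the effect states. A *coarsening* $\chi$ is a kernel with entries in $\{0,1\}$. A *theory* is an $m\times k$ stochastic matrix $T$. Its *misfit* is
$$\varepsilon_P(T)=\min_\chi\|P\chi-T\|.$$
The theory is *$\gamma$-attainable* if $T=PK$ for a kernel whose entries are all at least $\gamma$.

Attainability is a linear feasibility condition. It allows the label to depend on coin tosses, whereas a macro-variable must be a function of the effect. The misfit is governed by how much randomness those tosses can use.

**Definition 3 (Slack).** Put $H(K)=-\sum_{e,j}K_{ej}\log K_{ej}$. For a partition $\pi$ of the labels into $|\pi|$ blocks, let $K\pi$ be the kernel obtained by merging the labels in each block. The *slack* of a kernel and of a theory are
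$$\sigma(K)=\min_{|\pi|\ge2}\frac{H(K\pi)}{|\pi|-1},\qquad \sigma_P(T)=\max_{K:\,PK=T}\sigma(K).$$

**Theorem 4 (Entropy Law).** *Fix $k\ge2$ and $\gamma,\delta>0$, and let $P$ be a generic system.*

1. *W.h.p., all $\gamma$-attainable theories $T$ simultaneously satisfy*
$$\varepsilon_P(T)\le\exp\Big(-\frac{\sigma_P(T)-\delta n}{m}\Big).$$
2. *Let $\mathcal T$ be a nonrandom family of $e^{o(n)}$ theories. W.h.p., every $\gamma$-attainable $T\in\mathcal T$ satisfies*
$$\varepsilon_P(T)\ge\exp\Big(-\frac{\sigma_P(T)+\delta n}{m}\Big).$$

The proof is in Sec. 6. To read the formula, note that after merging labels by $\pi$, there are about $e^{H(K\pi)}$ labelings available to meet $m(|\pi|-1)$ equations. The worst merger sets the accuracy. Part 2 needs some restriction on $T$, because a theory $P\chi$ read off the system has misfit zero.

A $\gamma$-attainable theory has slack of order $n$. Every such theory therefore fits to within $e^{-\Omega(n/m)}$, whether or not it describes how the system was built.

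## 3 SPURIOUS MECHANISMS

### 3.1 The Threshold for Non-Interaction

**Definition 5 (Approximate Non-Interaction).** Let $f_1,\dots,f_r$ be nonconstant $\pm1$-valued features of the cause. They *pass at tolerance $\varepsilon$* if there are nonconstant $\pm1$-valued functions $E_1,\dots,E_r$ of the effect, and $2\times2$ stochastic tables $T_i$, such that
$$\Big|P(E_1=u_1,\dots,E_r=u_r\mid\mathrm{do}(c))-\prod_{i}T_i(u_i\mid f_i(c))\Big|\le\varepsilon$$
for all $c$ and $u$. The *strength* is $\min_i|T_i(1\mid1)-T_i(1\mid-1)|$.

At tolerance zero and positive strength, $r=1$ gives the binary subsidiary pairs of Chalupka et al., and $r=2$ gives their non-interacting pairs.

**Theorem 6 (All or Nothing).** *Fix $r\ge1$ and $a>0$. Let $P$ be a generic system with $m\to\infty$, and put $\varepsilon=2^{-an/m}$.*

1. *Suppose $a<r/(2^r-1)$, and let $0<\lambda=o(1/(b\sqrt m))$. W.h.p., every $r$-tuple of features passes at tolerance $\varepsilon$ with strength $\lambda$.*
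2. *Suppose $a>r/(2^r-1)$. W.h.p., no $r$-tuple passes at tolerance $\varepsilon$, with any strength.*

The proof is in Sec. 7. Outside a window of width $o(1)$ in $a$, an exhaustive search accepts all proposed macro-causes or none. The threshold does not depend on the base $B$. The guaranteed strength can be inverse polynomial in $n$, far above the tolerance. Theorem 4 gives greater strengths whenever they are $\gamma$-attainable, as in the example below.

### 3.2 Consequences for Experiments

Suppose $T$ is $\gamma$-attainable and $\|P\chi-T\|\le\varepsilon<\gamma$. Rescale each row of $P$ within the cells of $\chi$ to obtain a system $P'$ with $P'\chi=T$ exactly. Then
$$\mathrm{KL}(P_c\,\|\,P'_c)=\mathrm{KL}((P\chi)_c\,\|\,T_c)\le k\varepsilon^2/\gamma .$$
By the chain rule and Pinsker's inequality, no adaptive experiment with $o(\varepsilon^{-2})$ trials distinguishes $P$ from $P'$. Refuting the two-mechanism theories constructed for Theorem 6 thus takes at least $2^{(4/3-o(1))n/m}$ trials. Held-out data do not help, since the fit is a property of the true table.

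We now verify the example. Let $Q$ be the $4\times4$ bar-and-response table. Let $B$ consist of $n/4$ copies of each column of $(\log n)Q$. The rival's theory is
$$T(u\mid c)=\prod_{i=1}^2\tfrac12\big(1+\tfrac14f_i(c)u_i\big).$$
Order the stimuli as none, horizontal, vertical, both. Each column of $T$ is a positive multiple of $(1,xy,y,x)$ with $x,y\in\{3/5,5/3\}$. The corresponding column of $Q^{-1}T$ is the same multiple of
$$\Big(1,\ \frac{5xy-1}{4},\ \frac{5y-1}{4},\ \frac{25x-5xy-5y+1}{16}\Big),$$
which is positive in all four cases.

The table $\bar P$ of response types converges to $Q$ in probability. So w.h.p. $\bar P^{-1}T$ is a stochastic matrix with entries bounded away from zero. Hence $T$ is $\gamma$-attainable for a fixed $\gamma$, and its misfit is $e^{-\Omega(n)}$.

The actual pulse and rhythm form one fixed coarsening. By Lemma 13 below and a grid over the four parameters of $T_1,T_2$, they pass at tolerance $\varepsilon$ with probability at most $O(\varepsilon^{-4}(n^6\varepsilon)^{12})+o(1)$. This tends to zero at $\varepsilon=n^{-10}$.

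## 4 GENUINE MECHANISMS

The rival's variables discard much of what the recording says about the stimulus. Excluding such losses restores uniqueness. In this section $P$ is an arbitrary finite table, and $\mathcal C$ is its set of causes.

**Definition 7 (Nearly Lossless Description).** A product decomposition $\mathcal C=\mathcal C^1\times\mathcal C^2$ is *$\varepsilon$-lossless* if there are tables $T^1,T^2$ on its factors, and stochastic matrices $K,L$, with the following property. For $T=T^1\otimes T^2$, corresponding rows of $PK$ and $T$ are within $\varepsilon$ in total variation, and so are those of $TL$ and $P$.

The first condition is approximate non-interaction, with randomized macro-effects allowed. The second says that the full response can be simulated from the macro-effects without knowing the cause.

Write $\rho(x,y)=\sum_e\sqrt{P_{xe}P_{ye}}$ for the affinity of two causes.

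**Theorem 8 (Rigidity).** *Let $0<\Delta<1$. Suppose that $\rho(x,y)\le1-\Delta$ for all $x\ne y$, and that the graph of pairs with $\rho(x,y)\ge\Delta$ is connected. If $\varepsilon\le(\Delta/11)^4$, any two $\varepsilon$-lossless decompositions have a common refinement. That is,*
$$\mathcal C=\mathcal C^{11}\times\mathcal C^{12}\times\mathcal C^{21}\times\mathcal C^{22},$$
*where one decomposition groups the factors by their first index and the other by their second. Some factors may be singletons.*

The proof is in Sec. 8. Neither hypothesis on $\rho$ can be dropped. Every product decomposition is lossless for an identity table, and every one is nearly lossless when all rows nearly coincide.

In the example, the hypotheses hold w.h.p. with $\Delta=0.44$, and the decomposition into horizontal and vertical bars is $o(1)$-lossless. It has no common refinement with the rival's. Her decomposition therefore fails Definition 7 at a constant tolerance, whatever effect variables she chooses.

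## 5 DISCUSSION AND CONCLUSION

When effect states greatly outnumber cause states, the accuracy of non-interaction does not single out the right macro-causes. Accuracy combined with sufficiency does, under the hypotheses of Theorem 8. Our negative results concern existence, and hence exhaustive search. We give no efficient method for finding the spurious variables, and we make no claim about effects already clustered into a handful of states.

The concern that unrestricted abstractions can realize any theory goes back at least to Putnam (1988). Sutter et al. (2025) prove a version for causal abstractions of neural networks. For finitely many nonatomic distributions, Dvoretzky, Wald and Wolfowitz (1951) show that every kernel can be replaced exactly by a coarsening. Theorem 4 gives the error exponent of that replacement in generic finite systems.

For two labels, the problem is one of random subset sums. Lueker (1998) obtains exponentially accurate approximation of all targets in one dimension. Borgs et al. (2004) find an entropy threshold for one-dimensional partitions with a cardinality constraint. Turner, Meka and Rigollet (2020) obtain the sharp order $\sqrt n\,2^{-n/m}$ for Gaussian vectors and all $m=o(n)$. Their estimate is finer than ours, but concerns the single central target. For all targets in a cube, Becchetti et al. (2022) use $O(m^3\log(1/\varepsilon)\log(m/\varepsilon))$ Gaussian vectors. Borst, Dadush and Mikulincer (2023) treat non-central targets when $n$ exceeds a polynomial in $m$.

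In our model and under (1), Theorem 4 needs only $(1+o(1))\,m\log_2(1/\varepsilon)$ columns for all targets near the center. To our knowledge, the sharp exponent for all interior targets at once, in nearly linear dimension and with any fixed number of labels, is new. The proof follows the pattern of Erdős and Rényi (1965): a collision count, followed by a few extra summands that fill the gaps. The step that makes this work in high dimension uses Neeman's (2014) extension of Borell's noise stability inequality.

Definition 7 is approximate equivalence of experiments in the sense of Le Cam (1964). The proof of Theorem 8 adapts the square and skeleton arguments for exact graph products (Sabidussi, 1960; Feigenbaum and Schäffer, 1992) so that they tolerate error. Identifiability theorems for conditional latent-variable models (Khemakhem et al., 2020; Yi et al., 2026) assume exact agreement of distributions and injective mixing. Injectivity is a form of losslessness, and Theorem 6 shows what can happen without it.

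## 6 SUPPLEMENTARY MATERIAL: THE ENTROPY LAW

We first set aside a small reserve of effect states. Labelings of the other states reach a set of targets whose volume is not too small. The reserve then translates this set over every nearby target.

Throughout, $n$ is large and implicit constants may depend on $k$. Put
$$d=m(k-1),\qquad p=1/\log n,\qquad h=n^{-4},\qquad R=b\sqrt{mn\log n}.$$
By (1), $R=o(pn)$. Let $D(t)$ denote the centered Euclidean ball of radius $t$.

Place each effect state in the reserve $G$ with probability $p$, independently of everything else. Let $M$ be the remaining states. Write $X=\hat X+\xi$, where $\xi$ is the remainder of $\Xi$ modulo $h$. By memorylessness, the entries of $\xi$ are independent of one another and of $\hat X$. They have densities at most $2/h$.

Chernoff bounds, and Markov's inequality with $\mathbb EX_{ce}^2\le5b^2$, give w.h.p.
$$pn/2\le|G|\le2pn,\qquad n/2\le\sum_e\hat X_{ce}\le 3bn-1\ \text{ for all }c,\qquad \sum_{c,e}\hat X_{ce}^2\le R^2/100. \tag{2}$$
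Whenever we condition on $G$ or $\hat X$, we assume the relevant parts of (2). In particular, $n/2\le S_c\le3bn$.

The slack is concave and lies in $[0,n\log k]$. Changing all entries of a kernel by $o(1)$, or deleting $o(n)$ rows, changes its slack by $o(n)$, uniformly over kernels.

### 6.1 Adjusting a Kernel

**Lemma 9.** *Let $Z=X_M[-1,1]^M\subset\mathbb R^m$. W.h.p.,*
$$D(n/5)\subset Z\qquad\text{and}\qquad X_G[-1,1]^G\subset2pZ.$$

*Proof.* Let $X_e$ be the $e$-th column. For a unit vector $\theta$, put $w(\theta)=\sum_e\mathbb E|\langle\theta,X_e\rangle|$. The difference $U$ of two independent copies of $\langle\theta,X_e\rangle$ has $\mathbb EU^2=2$ and $\mathbb EU^4\le24$. Hölder's inequality gives $\mathbb E|U|\ge1/2$, so $w(\theta)\ge n/4$.

For independent vectors $V_e$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{|\theta|=1}\Big|\sum_e\big(|\langle\theta,V_e\rangle|-\mathbb E|\langle\theta,V_e\rangle|\big)\Big|\le4\Big(\sum_e\mathbb E|V_e|^2\Big)^{1/2}.$$
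Apply this to $X_e1_{e\in M}$ and to $X_e1_{e\in G}$. The right side is $o(R)$. So w.h.p. the support functions of $Z$ and $X_G[-1,1]^G$ are uniformly within $R$ of $(1-p)w$ and $pw$, respectively. Both inclusions follow. ∎

We use the lemma as follows. Suppose an $m\times k$ matrix $V$ has zero row sums and columns in $\zeta Z$. Solve for its first $k-1$ columns, and take minus their sum for the last. This gives
$$V=X_MU,\qquad U\text{ has zero row sums},\qquad \|U\|\le k\zeta. \tag{3}$$

### 6.2 Covering with the Reserve

We use the following theorem of Neeman (2014). Let $Z_1,\dots,Z_q$ be jointly Gaussian, each standard in $\mathbb R^d$, with $\mathrm{Cov}(Z_i,Z_j)=\mu_{ij}I$ and all $\mu_{ij}\ge0$. Let $z_1,\dots,z_q$ be centered real jointly Gaussian variables with covariances $\mu_{ij}$. Then, for Borel sets $A_i$,
$$\Pr(Z_i\in A_i\ \forall i)\le\Pr\big(z_i\le\Phi^{-1}(\Pr(Z_i\in A_i))\ \forall i\big), \tag{4}$$
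where $\Phi$ is the standard normal distribution function.

**Lemma 10.** *There is an absolute $c_0>0$ such that the following holds for large even $N$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\beta_i$ be fixed vectors with $\sum_i|\beta_i|^2\le R^2$, and let $A\subset D(3R)$ be Borel. Suppose*
$$L:=-\log\mathrm{vol}(A)+\tfrac d2\log(2\pi N)+18R^2/N\le c_0N.$$
*Then, with probability at least $1-e^{-c_0N}$, some signed sum $\sum_i\pm(g_i+\beta_i)$ lies in $A$.*

*Proof.* Fix the first $N/2$ signs so that their signed sum of the $\beta_i$ has norm at most $R$. By Markov's inequality, at least half the choices for the other signs give a sum of norm at most $\sqrt2R$. Call the resulting family of sign vectors $\mathcal X$. Its members have nonnegative inner products, and satisfy $|\sum_ix_i\beta_i|\le3R$.

For $x\in\mathcal X$, bounding the Gaussian density from below on $D(6R)$ gives
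$$\Pr\Big(\sum_ix_i(g_i+\beta_i)\in A\Big)\ge e^{-L}.$$
Apply (4) to the vectors $N^{-1/2}\sum_ix_ig_i$ and the complementary events. Since $\Phi^{-1}(1-e^{-L})\le\sqrt{2L}$, the probability that no sum lies in $A$ is at most
$$\Pr\Big(\max_{x\in\mathcal X}\langle x,z\rangle/\sqrt N\le\sqrt{2L}\Big),$$
where $z$ is standard Gaussian in $\mathbb R^N$.

A Hamming ball of radius $N/8$ occupies at most a fraction $e^{-N/16}$ of $\{\pm1\}^{N/2}$. Hence $\mathcal X$ contains at least $e^{N/16}/2$ points at mutual distance at least $N/8$. By Sudakov's inequality, the maximum has mean at least $c_1\sqrt N$ for an absolute $c_1>0$. It is a 1-Lipschitz function of $z$, so Gaussian concentration proves the claim for small enough $c_0$. ∎

We now organize the reserve. Let $\ell=\lceil\log n\rceil$. A *switch* for a label $j<k$ consists of $\ell$ disjoint pairs $(e,e')$ of reserve states. In position $+$, each $e$ receives label $j$ and each $e'$ label $k$. Position $-$ reverses this. A *bank* consists of $k-1$ disjoint switches, one for each $j<k$, thrown together.

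By (2), there is room for $N+N'$ disjoint banks, where
$$N=2\lfloor n/(20k\log^2n)\rfloor,\qquad N'=\lceil\log^3n\rceil .$$
Choose them using only $G$, and give all other reserve states label $k$. Let $K^*$ be the kernel on $G$ that averages over all positions.

For the labeling $\chi_G$ with positions $x_i=\pm1$, the first $k-1$ columns of $X_G(\chi_G-K^*)$ form a vector $\sum_ix_ia_i\in\mathbb R^d$. Here the $j$-th block of $a_i$ is $\frac12\sum(X_e-X_{e'})$, summed over the $j$-th switch of bank $i$. Let $\Lambda$ be the set of all these signed sums.

**Lemma 11.** *Condition on $G$ and $X_M$. For each of at most $n^{4d}$ indices $y$, fix a Borel set $A_y\subset D(R)$ of volume at least $\exp(-n/\log^3n)$, and a set $F_y\subset D(1)$ of at most $(3k)^n$ points. W.h.p., $F_y\subset A_y+\Lambda$ for every $y$.*

*Proof.* The coordinates of the $a_i$ are independent. Each is a constant of size at most $\ell b/2$, plus a variable with characteristic function $(1+t^2/4)^{-\ell}$. This variable has law $\mathcal N(0,W/2)$ with $W\sim\mathrm{Gamma}(\ell,1)$.

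We have $\Pr(W<2)\le2^\ell/\ell!=n^{-\omega(1)}$. Replacing every $W$ by $\max(W,2)$ therefore changes the joint law by $o(1)$ in total variation. We may thus assume $a_i=g_i+\beta_i$, where the $g_i$ are independent standard Gaussians, independent of the $\beta_i$, and $\mathbb E|\beta_i|^2=O(d\ell^2b^2)$. By Markov's inequality, w.h.p.
$$\sum_{i\le N}|\beta_i|^2\le R^2,\qquad \sum_{i>N}|a_i|\le R. \tag{5}$$
Condition on values of the $\beta_i$ satisfying the first inequality.

Let $U_y$ be the set of points of $D(2R)$ not covered by $A_y$ plus a signed sum of $a_1,\dots,a_N$. For $z\in D(2R)$, apply Lemma 10 to $z-A_y$. By (1), $L\le O(n/\log^3n)=o(N)$, so $\Pr(z\in U_y)\le e^{-c_0N}$. The number of indices and the volume of $D(2R)$ are at most $e^{o(N)}$. Fubini's theorem and Markov's inequality now give, w.h.p.,
$$\mathrm{vol}(U_y)\le e^{-c_0N/2}\quad\text{for all }y.$$

Condition also on the first $N$ banks. Fix $N'$ linearly independent sign vectors for the remaining banks. Their determinant is a nonzero integer, so the corresponding sums $v_1,\dots,v_{N'}$ have joint density at most one. For $z\in F_y$,
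$$\Pr(z-v_i\in U_y\ \forall i)\le\mathrm{vol}(U_y)^{N'}\le e^{-\Omega(n\log n)}.$$
There are $e^{O(n)}$ pairs $(y,z)$. So w.h.p. each has some $z-v_i\notin U_y$. By (5), this point lies in $D(2R)$, and is therefore covered. ∎

### 6.3 Proof of Part 1

For a kernel $K$ on $M$, let $Y(K)\in\mathbb R^d$ consist of the first $k-1$ columns of $X_MK$. Define $\hat Y(K)$ in the same way from $\hat X_M$. Then $|Y(K)-\hat Y(K)|\le\sqrt d\,nh\le1/2$.

Consider the grid $n^{-1}\mathbb Z^d\cap[0,n^2]^d$, which has at most $n^{4d}$ points. For each grid point $y$, let $K_y$ maximize $\sigma$ among the kernels on $M$ with $|\hat Y(K)-y|\le1/2$. Discard $y$ if there are none. Put $\varepsilon_y=e^{-\sigma(K_y)/m}$. These choices depend only on $G$ and $\hat X_M$.

**Lemma 12.** *W.h.p., for every such $y$, the set*
$$A_y=\{z\in D(R):\ \|y+z-Y(\chi)\|\le\varepsilon_y\text{ for some coarsening }\chi\text{ of }M\}$$
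*has volume at least $\exp(-n/\log^3n)$.*

*Proof.* Condition on $G$ and $\hat X$. Write $K=K_y$ and $\varepsilon=\varepsilon_y$. Draw $\chi$ by labeling the states independently according to $K$. Call a labeling *typical* if

- $|\hat Y(\chi)-y|\le R/2$, and
- for every $\pi$, the probability of the merged labeling $\chi\pi$ is at most $\exp(-H(K\pi)+n^{2/3})$.

By (2), $\mathbb E|\hat Y(\chi)-\hat Y(K)|^2\le R^2/100$. The log-probability of $\chi\pi$ has mean $-H(K\pi)$ and variance $O(n)$. So $\chi$ is typical with probability at least $1/2$.

Let $\kappa$ be the probability that two independent draws $\chi,\chi'$ are typical and satisfy $\|Y(\chi)-Y(\chi')\|\le\varepsilon$. It is a function of $\xi$, and we bound its mean.

Given $\chi,\chi'$, form a graph on the labels with an edge between $\chi(e)$ and $\chi'(e)$ for each $e$. Let $\pi$ be its partition into components, so that $\chi\pi=\chi'\pi$. A spanning forest supplies $k-|\pi|$ linearly independent rows of $\chi-\chi'$. These rows sum to zero across labels, so they stay independent after the last column is removed. They therefore have a nonzero integer minor of full size.

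Conditioning on all other entries of $\xi$, and using independence across causes, we obtain
$$\Pr_\xi\big(\|Y(\chi)-Y(\chi')\|\le\varepsilon\big)\le(4\varepsilon/h)^{m(k-|\pi|)}.$$
By the definition of slack, $e^{-H(K\pi)}\le\varepsilon^{m(|\pi|-1)}$. This also holds for the one-block partition. Hence
$$\mathbb E\kappa\le\sum_\pi e^{-H(K\pi)+n^{2/3}}(4\varepsilon/h)^{m(k-|\pi|)}\le e^{n^{2/3}}n^{O(d)}\varepsilon^d.$$
By Markov's inequality, w.h.p. $\kappa\le e^{n^{2/3}}n^{O(d)}\varepsilon^d$ for all $y$, with a larger implicit constant.

Tile $\mathbb R^d$ by cubes of side $\varepsilon$. By Cauchy–Schwarz, the points $Y(\chi)-y$ with $\chi$ typical meet at least $1/(4\kappa)$ cubes. These cubes lie in $A_y$. Their total volume is at least $e^{-n^{2/3}}n^{-O(d)}$, which suffices by (1). ∎

Let $F_y\subset D(1)$ be a maximal $\varepsilon_y$-separated set in the norm $\|\cdot\|$. Since $(k-1)\sigma(K_y)\le n\log k$, it has at most $(3/\varepsilon_y)^d\le(3k)^n$ points. Assume the conclusions of Lemmas 9, 11 and 12. The rest of the argument is deterministic.

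Let $T$ be $\gamma$-attainable. Mix a kernel achieving $\sigma_P(T)$ with a small fixed proportion of a kernel witnessing attainability. This gives $K$ with $PK=T$ and $\sigma(K)\ge\sigma_P(T)-\delta n/2$. Its entries are bounded below by a positive constant.

Apply (3) to $V=X_G(K_G-K^*)$ with $\zeta=2p$, and set $K'=K_M+U$. Then $K'$ is a kernel on $M$, and
$$X_MK'+X_GK^*=XK,\qquad \sigma(K')\ge\sigma_P(T)-\delta n.$$
Choose a grid point $y$ within $1/2$ of $\hat Y(K')$. Then $\varepsilon_y\le e^{-\sigma(K')/m}$ and $Y(K')-y\in D(1)$.

The point $Y(K')-y$ is within $\varepsilon_y$ of a point of $F_y\subset A_y+\Lambda$. So there are labelings of $M$ and $G$ whose union $\chi$ makes the first $k-1$ columns of $X(\chi-K)$ at most $2\varepsilon_y$ entrywise. The last column is minus their sum. Dividing by $S_c\ge n/2$ gives $\|P\chi-T\|\le\varepsilon_y$, as required. ∎

### 6.4 Proof of Part 2

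**Lemma 13.** *Condition on $\hat X$. Fix a coarsening $\psi$ that uses each of its $q$ labels, where $2\le q\le k$, and an $m\times q$ theory $T$. Then*
$$\Pr(\|P\psi-T\|\le\varepsilon)\le(n^6\varepsilon)^{m(q-1)}.$$

*Proof.* In row $c$, pick one state with each label. Condition on everything except their remainders $\xi_1,\dots,\xi_q$. Change variables to $w=\sum_j\xi_j$ and $u_j=\xi_j-T_{cj}w$ for $j<q$. This map has determinant $\pm1$.

The event confines each $u_j$ to a fixed interval of length $6bn\varepsilon$, and $w\in[0,qh]$. Its probability in this row is at most
$$(2/h)^q\,qh\,(6bn\varepsilon)^{q-1}\le(n^6\varepsilon)^{q-1}.$$
The rows are independent. ∎

Fix $T\in\mathcal T$. We may assume its entries are at least $\gamma$, since otherwise it is not $\gamma$-attainable. Condition on $\hat X$, and let $\hat P$ be its row normalization. Every kernel satisfies $\|PK-\hat PK\|\le4h$. Put
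$$\mathcal K=\{K:\|\hat PK-T\|\le5h\},\qquad \tau=1+\max_{K\in\mathcal K}\sigma(K),\qquad \varepsilon=e^{-(\tau+\delta n/2)/m}.$$
If $\mathcal K$ is empty, $T$ is not attainable and there is nothing to prove. By (1), $\varepsilon\le h$. So every coarsening with $\|P\chi-T\|\le\varepsilon$ belongs to $\mathcal K$.

Give the coarsenings in $\mathcal K$ nonnegative weights $w(\chi)$ of maximum total $W$, subject to
$$\sum_{\chi:\,\chi\pi=\psi}w(\chi)\le e^{-(|\pi|-1)\tau}\quad\text{for all }\psi\text{ and all }|\pi|\ge2. \tag{6}$$
Suppose $W\ge1$, and draw $\chi$ with law $w/W$. Then $\chi\pi$ has Shannon entropy at least $(|\pi|-1)\tau$. By subadditivity of entropy, the kernel $\mathbb E\chi\in\mathcal K$ has slack at least $\tau$, a contradiction. Thus $W<1$.

By maximality, every coarsening in $\mathcal K$ appears in a tight constraint of (6). For each $\pi$, fewer than $e^{(|\pi|-1)\tau}$ constraints are tight. Each corresponding $\psi$ uses all its labels, because $5h<\gamma$. If $\|P\chi-T\|\le\varepsilon$, then $\|P\psi-T\pi\|\le k\varepsilon$ for one of these pairs $(\pi,\psi)$. Lemma 13 gives
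$$\Pr(\varepsilon_P(T)\le\varepsilon)\le\sum_{|\pi|\ge2}\big(e^\tau(kn^6\varepsilon)^m\big)^{|\pi|-1}\le e^{-\delta n/2+o(n)}.$$
This permits a union bound over $\mathcal T$.

It remains to compare $\tau$ with $\sigma_P(T)$ when $T$ is $\gamma$-attainable. Mix a maximizer in $\mathcal K$ with a small fixed proportion of a kernel witnessing attainability. The result $K$ has entries bounded below, satisfies $\|PK-T\|\le9h$, and has slack at least $\tau-1-\delta n/4$.

The columns of $\mathrm{diag}(S)(T-PK)$ have norm $o(1)$. By Lemma 9 and (3), an $o(1)$ change in $K$ makes $PK=T$. Hence $\tau\le\sigma_P(T)+\delta n/2$, which proves Part 2. ∎

## 7 SUPPLEMENTARY MATERIAL: THE ALL-OR-NOTHING THEOREM

Put $k=2^r$, and identify the labels with $\{\pm1\}^r$.

*Proof of Part 1.* By concavity, on $[1/k,1]$ we have
$$-x\log x\ge(1-x)\frac{\log k}{k-1}.$$
Summing over the blocks of $\pi$ shows that the uniform kernel has slack $n\log k/(k-1)$. The minimum is attained by the partition into singletons.

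Given features $f_i$, let $T(u\mid c)=\prod_i\frac12(1+\lambda f_i(c)u_i)$. The matrix with entries $S_c(T(u\mid c)-1/k)$ has zero row sums. Its columns have norm $O(bn\lambda\sqrt m)=o(n)$, uniformly in the features. By Lemma 9 and (3), $T=PK$ for a kernel within $o(1)$ of the uniform one. So $T$ is $1/(2k)$-attainable, and
$$\sigma_P(T)\ge\frac{rn\log 2}{2^r-1}-o(n).$$
Theorem 4(1), with $\delta$ small, gives the required coarsenings for all features at once. They use every label, so each $E_i$ is nonconstant. ∎

*Proof of Part 2.* W.h.p. all entries of $\Xi$ exceed $n^{-3}$, so all entries of $P$ exceed $n^{-5}$. Suppose some features pass, with coarsening $\chi=(E_1,\dots,E_r)$ and product theory $T$. Each $E_i$ is nonconstant, so each $T_i(u_i\mid f_i(c))\ge n^{-5}-k\varepsilon$. By (1), $\varepsilon=n^{-\omega(1)}$. All entries of $T$ therefore exceed $\varepsilon$, and $\chi$ uses all $k$ labels.

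Round the $2r$ parameters of the $T_i$ to a grid of spacing $\varepsilon$. This changes $T$ by at most $r\varepsilon$. Counting all choices of features, there are at most $2^{rm}(2/\varepsilon)^{2r}$ rounded theories. This is $e^{o(n)}$, since $m\to\infty$ and $m=o(n)$. By Lemma 13, the probability that some features pass is at most
$$o(1)+k^ne^{o(n)}\big((r+1)n^6\varepsilon\big)^{m(k-1)}=o(1)+2^{(r-a(2^r-1))n+o(n)}\to0.\qquad∎$$

## 8 SUPPLEMENTARY MATERIAL: THE RIGIDITY THEOREM

Applying a kernel cannot decrease an affinity. Changing both distributions by at most $\varepsilon$ in total variation changes their affinity by at most
$$\eta:=2\sqrt{2\varepsilon}\le\Delta^2/36.$$
So, for each of the two decompositions, $\rho$ is uniformly within $\eta$ of the product of the affinities of $T^1$ and $T^2$.

Let $x*z$ have the first coordinate of $x$ and the second coordinate of $z$ in the first decomposition. Define $x\circ z$ likewise for the second decomposition. A *move* is a map that replaces one coordinate, in either decomposition, by a fixed value. The product approximation has two consequences.

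**(a)** A move decreases the affinity of any pair by at most $2\eta$.

**(b)** Suppose $x,y$ differ in both coordinates of one decomposition, and $\rho(x,y)\ge3\eta$. Then some $w$ has affinity at least $(1+\Delta)\rho(x,y)-6\eta$ with both $x$ and $y$.

For (b), take $w=x*y$ or $w=x\circ y$, as appropriate. Then $\rho(x,w)\rho(w,y)\ge\rho(x,y)-3\eta$, and both factors are at most $1-\Delta$.

Call a pair $x\ne y$ a *link* if $\rho(x,y)\ge\Delta$ and no point has affinity at least $\rho(x,y)+\Delta^2/2$ with both. A pair with affinity at least $\Delta$ that is not a link can be split into two pairs whose affinities are greater by at least $\Delta^2/2$. This process terminates, so links connect $\mathcal C$.

Call a pair *straight* if it differs in exactly one coordinate of each decomposition. A move *translates* a pair if it replaces a coordinate on which the pair agrees. A translation can be undone on that pair by another move.

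*Step 1. A pair obtained from a link by at most two translations is straight.*

Let the link have affinity $\rho_0\ge\Delta$. By (a), the translated pair has affinity at least $\rho_0-4\eta\ge3\eta$. If it is not straight, take $w$ from (b), and apply to $w$ the moves that undo the translations. The resulting point has affinity at least
$$(1+\Delta)(\rho_0-4\eta)-10\eta\ \ge\ \rho_0+\Delta^2-18\eta\ \ge\ \rho_0+\Delta^2/2$$
with both ends of the link. This is impossible.

*Step 2. Let $(x,y)$ be obtained from a link by at most one translation. A further $\circ$-translation does not change which $*$-coordinate distinguishes the pair.*

By symmetry, suppose the translated pair is $(x\circ z,y\circ z)$. Join $x=z_0$ to $z=z_q$ by links, and put $(x_i,y_i)=(x\circ z_i,y\circ z_i)$. Then $(x_0,y_0)=(x,y)$.

If two consecutive pairs differ, then $x_i,y_i,y_{i+1},x_{i+1}$ is a cycle on four distinct points. Two of its sides are translates of $(x,y)$. The other two are translates of the link $(z_i,z_{i+1})$. By Step 1, each side changes exactly one $*$-coordinate.

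No coordinate can change exactly once around a cycle. If opposite sides changed different coordinates, the cyclic pattern would therefore be $1,1,2,2$. Two opposite vertices would then agree in both coordinates, a contradiction. So $(x_i,y_i)$ and $(x_{i+1},y_{i+1})$ differ in the same $*$-coordinate.

*Step 3. The operation $\circ$ acts separately on the two $*$-coordinates.*

Suppose $x,y$ have the same first $*$-coordinate. Join them by links, and apply $w\mapsto x*w$ to the chain. Each nontrivial step of the new chain is a translate of a link, and changes only the second $*$-coordinate. The move $w\mapsto w\circ z$ either collapses such a step or translates it. By Step 2, $x\circ z$ and $y\circ z$ have the same first $*$-coordinate. The same argument applies to the second $*$-coordinate and to the other argument of $\circ$.

Thus $\circ$ induces an operation on each factor $\mathcal C^a$ of the first decomposition. This operation inherits the identities
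$$x\circ x=x,\qquad (x\circ y)\circ(z\circ w)=x\circ w.$$
Fix $o\in\mathcal C^a$. By these identities, $x\mapsto(x\circ o,\ o\circ x)$ is a bijection from $\mathcal C^a$ onto a product $\mathcal C^{a1}\times\mathcal C^{a2}$. Under it, $\circ$ takes its first coordinate from the left argument and its second from the right. These four factors form the common refinement. ∎
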